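# Compressive Phase Retrieval at Half the Effective Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recovering a $t$-sparse vector $\pm x_0\in\mathbb R^n$ from $m$ noisy intensities $(a_i^Tx_0)^2$, where $a_i=\Psi^Tw_i$ and the $w_i$ are standard Gaussian. If $\Psi$ is a restricted isometry with $\tilde O(t)$ rows, efficient algorithms need only $\tilde O(t)$ measurements. If $\Psi$ is the identity, they appear to need about $t^2$. We ask which property of $\Psi$ decides this, and find that it is the effective rank $r=\|\Psi\|_F^4/\|\Psi\Psi^T\|_F^2$. For every restricted isometry without dominant singular values and with $r\le t^2/\log^4n$, a polynomial-time algorithm exactly recovers a random sparse signal from $(\frac12+\epsilon)r$ noiseless measurements, while low-degree polynomials cannot reliably detect it from $(\frac12-\epsilon)r$. The algorithm is stable under bounded deterministic noise. For every matrix with the robust null space property, we give a spectral formula for a sufficient number of measurements, and a statistical query lower bound that matches it up to logarithms.

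## Introduction

Compressive phase retrieval asks for a sparse vector given the squares of a few linear measurements. With isotropic Gaussian sensing vectors, $O(t\log(en/t))$ measurements determine the signal, but known efficient noise-tolerant algorithms use about $t^2$.

Zhang, You, Lin, and Xu (2017) avoid this barrier with *nested* sensing vectors $a_i=\Psi^Tw_i$, where $\Psi\in\mathbb R^{d\times n}$ is a restricted isometry. They first estimate $\Psi x_0\in\mathbb R^d$ and then apply compressed sensing. In one of their motivating applications, imaging through a scattering medium, $\Psi$ is a transfer matrix supplied by nature.

The restricted isometry property cannot be what makes this model easy, because the identity matrix has it too. Nor can it be the number of rows, because an arbitrarily small isotropic perturbation gives the sensing vectors full rank. This raises a question:

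> *Given an arbitrary matrix $\Psi$, how many nested measurements does efficient recovery require?*

We show that the answer can be read from the singular values of $\Psi$. The key point is that $\Psi x_0$ need not be recovered before sparsity is used. An estimate with small, even vanishing, correlation already carries enough sign information to linearize the problem.

### Related Work

For $\Psi=I$, thresholded Wirtinger flow uses $O(t^2\log n)$ measurements (Cai, Li, and Ma 2016), and recent work optimizes the screening step of such methods (Xu and Eldar 2026). Evidence for a quadratic barrier comes from reductions, low-degree polynomials and statistical queries (Brennan and Bresler 2020; Arpino and Venkataramanan 2023; Chen et al. 2026). Nested sensing is due to Bahmani and Romberg (2015) and Iwen, Viswanathan, and Wang (2017). Their first stage, like that of Zhang et al., ignores sparsity and therefore needs $m\ge d$.

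The constant $\frac12$ is known for *weak* recovery when all dimensions are proportional (Mondelli and Montanari 2019; Barbier et al. 2019). Aubin et al. (2020) and Maillard et al. (2020) located the corresponding instability of message passing for Gaussian products and rotationally invariant ensembles. Formula (13) of Maillard et al., specialized to nested measurements, gives $m=r/2$. Anisotropy has also been studied for single-index models without sparsity (Mousavi-Hosseini et al. 2023; Braun, Quang, and Imaizumi 2025). These works do not treat exact recovery at sublinear sparsity with an arbitrary deterministic $\Psi$.

### Our Contributions

Write $\lambda\asymp t\log(en/t)$, and let $r(\cdot)$ be the regularized effective rank defined in (3).

- For restricted isometries below the quadratic barrier, we recover a random sparse signal from $(\frac12+\epsilon)r(\lambda)$ measurements. When no singular value dominates, $r(\lambda)\sim r$, and a low-degree lower bound matches the constant.
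- For every matrix with the robust null space property, $\tilde O(\min\{r(t),t^2\})$ measurements suffice. A statistical query lower bound for estimation matches this up to logarithms whenever it exceeds $\tilde O(t)$.
- Every fixed signal is recovered from $\max\{(\frac12+\epsilon)d,\,O(\lambda)\}$ measurements. For $d\gg\lambda$, this is half of what any two-stage method needs.

Table 1: Measurements used by efficient algorithms without noise.

| Method | Matrix $\Psi$ | Measurements |
|---|---|---|
| Thresholded Wirtinger flow | identity | $O(t^2\log n)$ |
| Two-stage methods | restricted isometry of rank $d$ | at least $d$ |
| Theorem 2(a) | restricted isometry | $(\frac12+\epsilon)\,r(\lambda)$ |
| Theorem 2(b, c) | robust null space property | $\tilde O(\min\{r(t),t^2\})$ |

## Preliminaries

**Problem Description:** We know $\Psi$ and observe independent vectors $w_i\sim N(0,I_d)$ together with
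$$y_i=\langle w_i,z\rangle^2+\eta_i,\qquad z=\Psi x_0,\qquad i=1,\dots,m.$$
The signal $x_0$ is $t$-sparse. As in Zhang et al., it is normalized so that $\|z\|=1$. A *random signal* is $x_0=x/\|\Psi x\|$, where $x$ has independent uniform entries $\pm t^{-1/2}$ on a uniformly random set $S$ of $t$ coordinates. Unmarked norms are Euclidean or operator norms.

**Noise Model:** The vector $\eta$ is arbitrary, but fixed independently of the $w_i$. It satisfies $\|\eta\|^2\le\sigma^2m$ with $\sigma\le1$.

**Sampling Model:** The matrix $\Psi$ is deterministic and has unit columns $\psi_j$. We may assume $d=\operatorname{rank}\Psi\le n$. Throughout, $\Psi$ has the robust null space property: for some $\varrho<1\le\kappa$,
$$\|v_S\|\le \varrho\,t^{-1/2}\|v_{S^c}\|_1+\kappa\|\Psi v\|\qquad\text{for all }v\text{ and all }|S|\le t.\tag{1}$$
Some results also assume that the column submatrices satisfy
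$$\|\Psi_S\|^2\le2\qquad\text{for all }|S|\le t.\tag{2}$$
A restricted isometry with $\delta_{2t}<4/\sqrt{41}$ satisfies both conditions (Foucart and Rauhut 2013, Theorem 6.13).

**Effective Rank:** Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\Sigma=\Psi\Psi^T/n$. They sum to one. Define
$$r(\lambda)=\Big(\sum_j\frac{p_j^2}{1+\lambda p_j}\Big)^{-1},\qquad r=r(0).\tag{3}$$
Then $\max\{r,\lambda\}\le r(\lambda)\le(1+\lambda p_1)r$, and $r(\lambda)/\lambda$ is nonincreasing. Since $t\Sigma=\mathbb E\,\Psi_S\Psi_S^T$, condition (2) gives $p_1\le2/t$.

We fix $\epsilon,\delta\in(0,\frac12]$. Constants $c,C,C_0,C_1$ depend only on $\epsilon,\delta,\varrho,\kappa$.

## Main Results

### Recovery Algorithm

The algorithm takes a positive semidefinite $d\times d$ kernel $K$, which describes where $z$ is expected to lie. It works with the matrices
$$G_i=(y_i-1)(w_iw_i^T-I),$$
which satisfy $\mathbb EG_i=2zz^T$ for every value of $\eta_i$. The samples are split into batches $I_1,I_2,I_3$, with $|I_2|=|I_3|=\lfloor\epsilon m/20\rfloor$ and $m_1=|I_1|$.

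**Initialization Step:** We run a power method in which no product uses a sample twice. This is the self-avoiding walk method of Hopkins and Steurer (2017), with $K$ inserted between the steps. Let $\ell=\lceil12\epsilon^{-1}\log(2m)\rceil$ and $\xi\sim N(0,I_d)$. Let $\hat z$ be the unit vector in the direction of
$$\sum_{i_1,\dots,i_\ell\in I_1\ \text{distinct}}\omega(i_1,\dots,i_\ell)\,KG_{i_1}KG_{i_2}\cdots KG_{i_\ell}K\xi.\tag{4}$$

The weights come from balanced color coding (Alon and Gutner 2010). Draw $\lceil24\ell e^\ell\log m\rceil$ uniform colorings of $I_1$ with $\ell$ colors. The weight of a tuple is the fraction of colorings that are injective on it, divided by $\ell!/\ell^\ell$. By Chernoff's inequality and a union bound, all weights lie in $[\frac12,\frac32]$ with probability at least $1-2m^{-\ell}$.

**Recovery via Refinement:** Zhang et al. label a measurement when its sign is constant over a cap around $\hat z$. For a cap of angle $\vartheta$, this has probability at most $2e^{-d\sin^2\vartheta/2}$, which is too small for our purpose. We instead use $\langle w_i,\hat z\rangle$ as a soft label, and maximize a linear functional in the manner of Plan and Vershynin (2013). The feasible set is
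$$\mathcal T=\{\Psi x:\ \|\Psi x\|\le1,\ \|x\|_1\le\kappa\sqrt t\},$$
which contains $\pm z$ by (1).

**Sparse Recovery:** The last step is a penalized form of anchored regression (Bahmani and Romberg 2019; Hand and Voroninski 2016).

---
**Algorithm 1**

**Initialize:** Compute $\hat z$ from (4).

**Refine:** Compute $\tilde z\in\arg\max_{v\in\mathcal T}\sum_{i\in I_2}v^TG_i\hat z$.

**Recover:** Output a minimizer $\tilde x$ of
$$F(x)=\frac1{|I_3|}\sum_{i\in I_3}\big(\langle w_i,\Psi x\rangle^2-y_i\big)_+-\langle\tilde z,\Psi x\rangle+\frac{\|x\|_1}{32\kappa\sqrt t}.$$

---

**Time Complexity:** For one coloring, the sum over injectively colored tuples is computed by a recursion over color sets $B$. Start from $v_\emptyset=K\xi$ and put $v_B=\sum_{i:\,\mathrm{col}(i)\in B}KG_iv_{B\setminus\mathrm{col}(i)}$. Initialization therefore takes $m^{O(1/\epsilon)}d^2$ operations. The other two steps are second-order cone programs.

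### Recovery Guarantee

The first theorem holds for every fixed signal and every kernel.

**Theorem 1.** *Let $a=z^TKz>0$. Suppose that, for a sufficiently large $C_0$,*
$$m\ge(1+\epsilon)\frac{2+\sigma^2}{4}\frac{\|K\|_F^2}{a^2},\qquad m\ge C_0\frac{\|K\|}{a}\,t\log\frac{en}t,\qquad\frac m{\log^4m}\ge C_0\frac{\|K\|^2}{a^2}.\tag{5}$$
*Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\min_\pm\|\tilde x\pm x_0\|\le C\|\eta\|_1/m.\tag{6}$$

In particular, recovery is exact without noise. For random signals there is a canonical kernel.

**Theorem 2.** *Let $\lambda=C_1t\log(en/t)$ with $C_1$ sufficiently large, and let $K=\Sigma(I+\lambda\Sigma)^{-1}$. Suppose that $r(\lambda)\le t\lambda/\log^4\lambda$. For a random signal, (6) holds with probability at least $1-2\delta$ in either of the following cases:*

*(a) condition (2) holds and $m\ge(1+\epsilon)\frac{2+\sigma^2}4\,r(\lambda)$;*

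*(b) $m\ge C\,r(\lambda)$.*

*Moreover, (c) with no condition on $r(\lambda)$, a polynomial-time variant achieves (6) for any fixed signal, with probability at least $1-\delta$, when $m\ge Ct\lambda$.*

Since $r(\lambda)\le(\lambda/t)\,r(t)$, parts (b) and (c) show that $\tilde O(\min\{r(t),t^2\})$ measurements always suffice.

We next state the lower bounds. In both, the $\eta_i$ are i.i.d. $N(0,\sigma^2)$. Let $\mathbb P$ be the law of the data for a random signal conditioned on $\|\Psi x\|^2\ge1-\epsilon/10$. Under (2), this event has probability $1-O(1/t)$. Let $\mathbb Q$ be the law in which the $w_i$ and $y_i$ keep their marginals but are independent. Following the low-degree method (Kunisky, Wein, and Bandeira 2019), define
$$\mathrm{Adv}_D=\sup_f\ \mathbb E_{\mathbb P}f\big/\sqrt{\mathbb E_{\mathbb Q}f^2}.$$
Here $f$ ranges over polynomials of degree at most $D$ in the $w_i$, whose coefficients may depend arbitrarily on $y$.

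**Theorem 3.** *Assume (2), $t\ge C$ and $\sigma\ge0$. If*
$$m+D\le\min\{(1-\epsilon)r/2,\ ct^2/D\},$$
*then $\mathrm{Adv}_D^2\le16/\epsilon$.*

Bounded advantage means that no such polynomial separates $\mathbb P$ from $\mathbb Q$ by a diverging number of standard deviations. Noiseless recovery would distinguish the two laws, because under $\mathbb Q$ almost surely no $t$-sparse vector fits $m>t$ equations.

Now consider any sequence of restricted isometries as above with
$$p_1\,t\log(en/t)\to0,\qquad r\le t^2/\log^4n.$$
Then $r(\lambda)\sim r$. Without noise, **Theorems 2(a) and 3 meet at $m=r/2$**, and Theorem 3 allows degree $D=\log^2n$.

Without (2), large eigenvalues can make $r$ much smaller than $r(t)$, so we bound estimation directly. A statistical query is a function $\phi(w,y)\in[-1,1]$. An oracle of tolerance $\tau$ returns its expectation to within $\tau$, and conventionally models $\tau^{-2}$ samples.

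**Theorem 4.** *Let $M=\min\{r(t),t^2\}$, $1/n\le\sigma\le1$ and $N\ge n\ge2$. Suppose that*
$$M\ge Ct\log n\log N,\qquad\tau^{-2}\le\frac{M}{C\log^2n\,\log^2N}.$$
*There is an oracle of tolerance $\tau$ against which no algorithm with $N$ queries outputs a unit vector $\hat x$ with $|\langle\hat x,x\rangle|\ge\frac12$ with probability greater than $\frac12$ over a random signal.*

Theorems 3 and 4 are unconditional statements about restricted models, and serve as evidence about general noise-tolerant algorithms. Neither model captures lattice methods, which exploit essentially noiseless data (Song, Zadik, and Bruna 2021). We do not claim that Algorithm 1 can be run with statistical queries of tolerance $m^{-1/2}$.

### Proofs

We begin with the initialization step, where the constant $\frac12$ arises. Write $g_i=\langle w_i,z\rangle$, $T_i=y_i-1$ and $v_i=\mathbb ET_i^2=2+\eta_i^2$.

**Lemma 5** (Initialization). *Under (5), with probability at least $1-\delta/3$ we have $\langle\hat z,z\rangle^2\ge c\,a/\|K\|$, where $c$ does not depend on $C_0$.*

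*Proof.* Fix weights in $[\frac12,\frac32]$. Put $A=K^{1/2}$, $u=Az/\sqrt a$ and $b=u^TKu$. Then $\|u\|=1$ and $a\le b\le\|K\|$. Define
$$Y_i=\frac{AG_iA}{2a}=uu^T+\Delta_i,\qquad U=\frac1{(m_1)_\ell}\sum_{\text{distinct}}\omega(i_1,\dots,i_\ell)\,Y_{i_1}\cdots Y_{i_\ell},$$
where $(m_1)_\ell$ is a falling factorial. The $\Delta_i$ are independent and centered, and $\hat z$ is proportional to $AUA\xi$. We will show that
$$\operatorname{Var}(u^TUKu)\le Cb^2/\sqrt{C_0},\qquad\mathbb E\|AUA\|_F^2\le Cb^2.\tag{7}$$

*Step 1: Gaussian comparison.* Let $B$ be symmetric, with blocks $B_{11},B_{21},B_{22}$ relative to $\mathbb Rz\oplus z^\perp$. Conditioning on $g_i$ gives
$$\mathbb E\langle B,G_i\rangle^2=\mathbb E\,T_i^2\big[(g_i^2-1)^2B_{11}^2+4g_i^2\|B_{21}\|^2+2\|B_{22}\|_F^2\big].$$
The Gaussian moments are
$$\mathbb ET_i^2(g_i^2-1)^2=60+16\eta_i+2\eta_i^2\le72v_i,\qquad\mathbb ET_i^2g_i^2=10+4\eta_i+\eta_i^2\le6v_i.$$
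Hence $\mathbb E\langle B,G_i\rangle^2\le2v_i\operatorname{tr}(B\Gamma B\Gamma)$ with $\Gamma=I+5zz^T$.

Put $L=A\Gamma A=K+5a\,uu^T$. The covariance of $\Delta_i$ is then dominated by that of a centered symmetric Gaussian matrix $\Delta_i'$ with
$$\mathbb E(\Delta'_i)_{\alpha\beta}(\Delta'_i)_{\alpha'\beta'}=\frac{v_i}{4a^2}\big(L_{\alpha\alpha'}L_{\beta\beta'}+L_{\alpha\beta'}L_{\beta\alpha'}\big).\tag{8}$$
Since $U$ is affine in each $\Delta_i$, replacing these by the $\Delta_i'$ one at a time can only increase the two quantities in (7). We may therefore assume (8).

Set
$$\zeta=\frac{\sum_{i\in I_1}v_i}{4m_1^2a^2},\qquad\Lambda=\|L\|,\qquad\theta=\Lambda\sqrt\zeta,\qquad\gamma=1-\epsilon/4.$$
The first condition in (5) gives
$$\zeta\|K\|_F^2\le(1+\epsilon)^{-1}(1-\epsilon/10)^{-2}\le1-\epsilon/2.$$
Also $\|L\|_F^2\le\|K\|_F^2+35a\|K\|$ and $a\le\Lambda\le6\|K\|$. The other two conditions in (5) now give
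$$\zeta\|L\|_F^2\le\gamma,\qquad\ell^2\theta\le C/\sqrt{C_0}.\tag{9}$$

*Step 2: Diagrams.* Expand a second moment as two rows of $\ell$ factors, each equal to $uu^T$ or to some $\Delta_i$. A term survives only if both rows contain the same set of $\Delta_i$, say $k$ of them. A *diagram* records which positions are matched and which of the two terms of (8) each matched pair uses. Summing over sample indices, the coefficient of a diagram is at most
$$\tfrac94\big(m_1^k/(m_1)_k\big)^2\zeta^k\le4\zeta^k.$$

View the matrix indices as vertices, and the $2k$ copies of $L$ and the two copies of $K$ as edges. Each $L$ edge joins the two rows. In $\|AUA\|_F^2=\operatorname{tr}(KUKU^T)$, the $K$ edges join the two left ends and the two right ends. In $(u^TUKu)^2$, each row ends in a pendant $K$ edge. In both cases the graph consists of even cycles and of paths with $u$ at both ends.

Since $0\preceq K\preceq L$, a cycle with $j$ edges has absolute value at most $\|L\|_F^2\Lambda^{j-2}$. A path with $j\ge1$ edges has absolute value at most $b'\Lambda^{j-1}$, where $b'=u^TLu\le\min\{6b,\Lambda\}$.

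Call a 2-cycle of $L$ edges a *link*. A link arises when two adjacent factors are matched to two adjacent factors, either in order using the first term of (8) or in reverse using the second. Links therefore group the matched pairs into maximal *runs*. A run is specified by its length and one of at most $2\ell^2$ choices of positions and orientation. A diagram is determined by its set of runs.

Suppose a diagram has $h$ runs, hence $k-h$ links, together with $q$ other cycles and $o$ paths that contain an edge. By (9), its contribution is at most
$$4\Lambda^2(b'/\Lambda)^o\,\gamma^{k-h}\,\theta^{2h-2q}.\tag{10}$$
Exactly $2h+2$ edges lie outside the links.

*Step 3: Summation.* Let
$$\nu=2\ell^2\theta\sum_{s\ge1}\gamma^{s/2-1}\le C/\sqrt{C_0}.$$

For the variance, $k\ge1$. Each row has at least two vertices of degree one, so $o\ge2$. Cycles avoid the pendant edges, and every cycle that is not a link has at least four edges. Thus $q\le h/2$, and (10) is at most $4b'^2\prod_{\text{runs}}\theta\gamma^{s-1}$, where $s$ is the length of the run. Summing over nonempty sets of runs gives at most $4b'^2(e^\nu-1)$. This is the first bound in (7).

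For the Frobenius norm, a $K$ edge can form a 2-cycle with an $L$ edge. This happens only when a run begins at the left end of both rows, or finishes at the right end of both, in order. Call such a cycle a *cap*, and let $f\le2$ be the number of caps.

First let $k<\ell$. In each row, the vertices before the first unmatched factor and after the last one have degree one. Hence $o\ge2$ and $q\le f+(2h-2f)/4$. So (10) is at most $4b'^2\gamma^{k-h}\theta^{h-f}$. The caps belong to different runs, and the run at a given cap is determined by its length. These diagrams contribute at most
$$4b'^2\Big(1+\frac1{1-\gamma}\Big)^2e^\nu\le Cb^2.$$

Now let $k=\ell$. Then $q\le f+(2h+2-2f)/4\le(h+3)/2$, so (10) is at most
$$4\Lambda^2\theta^{-3}\gamma^{\ell/2}\prod_{\text{runs}}\theta\gamma^{s/2-1}.$$
From $\zeta\ge1/(2ma^2)$ and $\Lambda\ge a$ we get $\Lambda^2\theta^{-3}\le(2m)^{3/2}a^2$. Our choice of $\ell$ gives $\gamma^{\ell/2}\le(2m)^{-3/2}$. These diagrams contribute at most $4a^2e^\nu$, which proves (7).

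*Step 4: Rounding.* The mean of $u^TUKu$ is at least $b/2$. By (7), with probability at least $1-\delta/6$ the matrix $V=AUA$ satisfies $\|V\|_F^2\le Cb^2$ and
$$\|V^Tz\|\ge\frac{z^TVAu}{\|Au\|}=\sqrt{a/b}\;u^TUKu\ge\frac{\sqrt{ab}}4.$$
With probability at least $1-\delta/12$ over $\xi$, we have $\langle V\xi,z\rangle^2\ge c\|V^Tz\|^2$ and $\|V\xi\|^2\le C\|V\|_F^2$. Therefore $\langle\hat z,z\rangle^2\ge ca/b\ge ca/\|K\|$. □

The next two steps share an empirical process bound. Bellec (2019, Proposition 1) shows that the convex hull of $k\ge2$ points in the unit ball, intersected with the centered ball of radius $s\le1$, has Gaussian width at most $4\sqrt{\max\{1,\log(4eks^2)\}}$. Applied to the points $\pm\psi_j$, this shows that $\mathcal T$ has width at most $C\sqrt{t\log(en/t)}$.

Let $P$ be an orthogonal projection of rank at most two, and let $I$ be $I_2$ or $I_3$. Let each $\chi_i$ be a function of $Pw_i$ and of its own independent randomness, with $\sum_{i\in I}\mathbb E\chi_i^2(1+\|Pw_i\|^2)\le Cm$. Then
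$$\mathbb E\sup_{v\in\mathcal T}\Big|\frac1{|I|}\sum_{i\in I}\langle\chi_iw_i-\mathbb E\chi_iw_i,\,v\rangle\Big|\le C\sqrt{\frac{t\log(en/t)}m}.\tag{11}$$
Indeed, the component of the average in the range of $P$ has second moment $O(1/m)$. The other component is conditionally Gaussian with covariance $|I|^{-2}\sum\chi_i^2\,(I-P)$, so the width bound applies to it.

**Lemma 6** (Refinement). *Let $\hat z$ be a unit vector independent of batch $I_2$, and let $\rho=\langle\hat z,z\rangle$. If $m\rho^2\ge Ct\log(en/t)$, then $|\langle\tilde z,z\rangle|\ge0.99$ with probability at least $1-\delta/3$.*

*Proof.* We may assume $\rho>0$. The vector $s=\frac1{2|I_2|}\sum_{I_2}G_i\hat z$ has mean $\rho z$. Apply (11) with $\chi_i=T_i\langle w_i,\hat z\rangle$, and note that the average of the $T_i$ has variance $O(1/m)$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sup_{v\in\mathcal T}|\langle s-\rho z,v\rangle|\le\rho/200.$$
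Optimality of $\tilde z$ then gives $\rho(1-\langle z,\tilde z\rangle)\le\langle s-\rho z,\tilde z-z\rangle\le\rho/100$. □

**Lemma 7** (Sparse Recovery). *If $m\ge Ct\log(en/t)$, then with probability at least $1-\delta/3$, every anchor $\tilde z\in\mathcal T$ with $|\langle\tilde z,z\rangle|\ge\frac78$ yields (6).*

*Proof.* Changing the sign of $x_0$ if necessary, we have $\|\tilde z-z\|\le\frac12$. For $v\in\mathbb R^n$, put $h=\Psi v$ and $|||v|||=\|h\|+\|v\|_1/\sqrt t$. Moving from $x_0$ to $x_0+v$ increases the $i$th summand of $F$ by at least $2(g_i\langle w_i,h\rangle)_+-2|\eta_i|$. Moreover,
$$\mathbb E\,2(g_i\langle w_i,h\rangle)_+=\langle z,h\rangle+\mathbb E|g_i\langle w_i,h\rangle|\ge\langle z,h\rangle+\tfrac2\pi\|h\|.$$

For $v\neq0$ we have $h/|||v|||\in\mathcal T$. Apply symmetrization, contraction, and (11) with $\chi_i=\pm g_i$. With probability at least $1-\delta/3$, for all $v$ at once, the average of $2(g_i\langle w_i,h\rangle)_+$ is within $c_*|||v|||$ of its mean, where $c_*=(1-\varrho)/(128\kappa)$.

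Condition (1) on the support of $x_0$ gives
$$\|x_0+v\|_1-\|x_0\|_1\ge\tfrac{1-\varrho}2\|v\|_1-2\kappa\sqrt t\,\|h\|.$$
Since $\frac2\pi-\frac12>\frac18$, these bounds add up to
$$F(x_0+v)-F(x_0)\ge c_*|||v|||-2\|\eta\|_1/|I_3|.$$
Hence a minimizer exists and satisfies $|||v|||\le C\|\eta\|_1/m$. Finally, (1) applied to the $t$ largest entries of $v$ gives $\|v\|\le2\|v\|_1/\sqrt t+\kappa\|h\|$. □

Lemmas 5, 6 and 7, with the second condition in (5), prove Theorem 1.

*Proof of Theorem 2.* Write $r_\lambda=r(\lambda)$ and $\beta=r_\lambda/(t\lambda)$. Then $1/t\le\beta\le\log^{-4}\lambda$, so $\beta$ is as small as we wish when $C_1$ is large. The kernel satisfies
$$\|K\|\le1/\lambda,\qquad\|K\|_F^2\le\operatorname{tr}K\Sigma=1/r_\lambda.$$
Split $Q=x^T\Psi^TK\Psi x$ into its diagonal part $Q_0=t^{-1}\sum_{j\in S}\psi_j^TK\psi_j$ and its off-diagonal part $Q_1$. The latter has mean zero given $S$, and
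$$\mathbb EQ_0=\frac1{r_\lambda},\qquad\operatorname{Var}Q_0\le\frac1{t\lambda r_\lambda},\qquad\mathbb EQ_1^2\le2\operatorname{tr}\big((K\Sigma)^2\big)\le\frac{2p_1}{\lambda r_\lambda}.$$
In the same way, $\|\Psi x\|^2$ has mean one and variance at most $2p_1$. Recall that $a=Q/\|\Psi x\|^2$.

(a) Under (2), both $r_\lambda Q$ and $\|\Psi x\|^2$ have variance at most $5\beta$. So $a\ge(1-\epsilon/8)/r_\lambda$ with probability at least $1-\delta$. The first condition in (5) then holds with $\epsilon/2$ in place of $\epsilon$. Since $\|K\|/a\le2r_\lambda/\lambda$ and $m\ge r_\lambda/2$, the second holds for large $C_1$. The third follows from $r_\lambda\log^4r_\lambda\le16t\lambda\le16\lambda^2/C_1$.

(b) Condition on a support with $r_\lambda Q_0\in[\frac12,2]$, an event of probability at least $1-4\beta$. For $s>0$, the vectors $u_j=\sqrt{sr_\lambda/t}\,K^{1/2}\psi_j$ satisfy $\|u_j\|^2\le s\beta$ and $\sum_{j\in S}\|u_j\|^2\in[s/2,2s]$.

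Replace the random signs in $\sum_{j\in S}\pm u_j$ by Gaussians, one at a time. The third derivatives of $e^{-\|\cdot\|^2/2}$ along unit directions are bounded by an absolute constant. Hence
$$\mathbb Ee^{-sr_\lambda Q/2}\le(1+s/2)^{-1/2}+Cs^{3/2}\beta^{1/2}.$$
Choose $s$ large and then $C_1$ large, and apply Markov's inequality to $e^{-sr_\lambda Q/2}$ and to $\|\Psi x\|^2$. With probability at least $1-\delta$ we get $a\ge c/r_\lambda$, where $c$ depends only on $\delta$. Now (5) follows as in (a).

(c) We start from single coordinates, as Wu and Rebeschini (2021) do for $\Psi=I$. Since $1=\langle z,\Psi x_0\rangle\le\kappa\sqrt t\max_j|\langle\psi_j,z\rangle|$, Lemma 6 applies with $\hat z$ equal to some column. Run the refinement step from all $n$ columns.

For each resulting candidate $v$, the variables $\frac12v^TG_iv$ with $i\in I_1$ have mean $\langle v,z\rangle^2$ and bounded average variance. A median of means with $O(\log(n/\delta))$ blocks estimates all $n$ means to within $0.01$, with probability at least $1-\delta/3$. The candidate with the largest estimate has $|\langle v,z\rangle|\ge\frac78$, and Lemma 7 applies. □

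Both lower bounds rest on the following estimate, which requires no randomness in the matrix.

**Lemma 8** (Overlaps). *Let $\Phi$ have $n$ columns $\phi_j$ of norm at most one, and put $\Sigma_\Phi=\Phi\Phi^T/n$. Let $B\ge\max\{1,t\|\Sigma_\Phi\|\}$. Let $x'$ be an independent copy of $x$, with support $S'$, and let $\mathcal E$ be the event that $\|\Phi_S\|^2\le B$ and $\|\Phi_{S'}\|^2\le B$. For $0<\alpha\le\frac12$ and $|s|\le\alpha t/B$,*
$$\mathbb E\big[e^{s\langle\Phi x,\Phi x'\rangle}1_{\mathcal E}\big]\le\exp\Big(\tfrac12(1+4\alpha^2)\,s^2\operatorname{tr}\Sigma_\Phi^2\Big).$$

*Proof.* Fix supports in $\mathcal E$ and let $H=\Phi_S^T\Phi_{S'}$, so that $\|H\|\le B$. Replacing the signs by Gaussians increases the exponential moment. It is therefore at most
$$\det(I-s^2H^TH/t^2)^{-1/2}\le e^{\mu\|H\|_F^2},\qquad\mu=\frac{s^2}{2t^2(1-\alpha^2)}.$$

Convex functions of a sample sum have smaller expectation without replacement than with replacement (Hoeffding 1963, Theorem 4). So, for numbers $b_j\in[0,B]$ with mean $\bar b$, and for $\mu B\le1$,
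$$\mathbb E\exp\Big(\mu\sum_{j\in S}b_j\Big)\le\exp\big(\mu(1+\mu B)\,t\bar b\big).$$
Apply this first to $S'$ with $b_j=\|\Phi_S^T\phi_j\|^2$. Then apply it to $S$ with $b_j=t\phi_j^T\Sigma_\Phi\phi_j$ and parameter $\mu(1+\mu B)$. Since $\mu B\le\frac23\alpha^2$, the resulting exponent is at most $\frac12s^2\operatorname{tr}\Sigma_\Phi^2$ times
$$(1+\tfrac23\alpha^2)(1+\alpha^2)/(1-\alpha^2)\le1+4\alpha^2.\qquad\square$$

We also use a standard Hermite identity. Let $H_\alpha$ and $h_k$ be the orthonormal Hermite polynomials in $d$ variables and in one variable, and let $g=\langle w,z\rangle$. For $|\alpha|=k$ we have $\mathbb E[H_\alpha(w)\mid g]=\sqrt{k!/\alpha!}\,z^\alpha h_k(g)$. Hence, for two signals $z,z'$,
$$\sum_{|\alpha|=k}\mathbb E_z[H_\alpha\mid y]\;\mathbb E_{z'}[H_\alpha\mid y]=\mathbb E[h_k(g)\mid y]^2\,\langle z,z'\rangle^k.\tag{12}$$
The coefficient on the right vanishes for odd $k$, and has mean at most one by Jensen's inequality.

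*Proof of Theorem 3.* Let $R=\langle z,z'\rangle$ for two independent signals. The law of $y$ does not depend on the signal. Expanding in Hermite polynomials and applying (12) to each sample gives
$$\mathrm{Adv}_D^2\le\sum_{k\le D/2}\binom{m+k-1}k\,\mathbb ER^{2k}.$$
Put $v=(1-\epsilon/2)/(2(m+D))$. By hypothesis, $v\ge(1+\epsilon/2)/r$.

Apply Lemma 8 with $\Phi=\Psi$, $B=2$ and $4\alpha^2=\epsilon/10$. Each conditioning event has probability at least $\frac12$, and on these events $|R|\le|\langle\Psi x,\Psi x'\rangle|/(1-\epsilon/10)$. Therefore
$$\mathbb Ee^{s|R|}\le8e^{vs^2/2}\qquad\text{for }0\le s\le c't.$$
For $1\le k\le D/2$, take $s^2=2k/v\le3D(m+D)$, which is admissible when $c$ is small. The inequality $R^{2k}\le(2k/(es))^{2k}e^{s|R|}$ gives $\mathbb ER^{2k}\le8(2kv/e)^k$. The binomial coefficient is at most $(e(m+D)/k)^k$. So the $k$th term is at most $8(1-\epsilon/2)^k$, and the sum is at most $16/\epsilon$. □

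For Theorem 4, the oracle answers from a hypothesis that it corrects only when forced to. This device comes from Hardt and Rothblum (2010); see also Feldman (2017). We use Lemma 8 to show that there are too few corrections to describe the signal.

*Proof of Theorem 4.* The hypotheses force $n$ to be large. The oracle below does not depend on the algorithm's coins, so we may take the algorithm to be deterministic. Put $J=\lceil t^2/M\rceil\le2t^2/M$.

*Step 1: Good signals.* Let $P$ project onto the eigenvectors of $\Sigma$ with $p_j>1/t$, and put $\Phi=(I-P)\Psi$. By (3),
$$\operatorname{tr}P\Sigma\le2J/t,\qquad\operatorname{tr}\Sigma_\Phi^2\le2J/t^2,\qquad t\|\Sigma_\Phi\|\le1.$$
Call $x$ *good* if $\|P\Psi x\|^2\le20J/t$ and $\|\Phi_S\|^2\le B:=8\log n$. The first condition fails with probability at most $0.1$, by Markov's inequality.

The matrix $\Phi_S\Phi_S^T$ is a sum of positive semidefinite matrices of norm at most one, sampled without replacement, and its mean has norm at most one. By the matrix Chernoff bound (Tropp 2011, Theorem 2.2), its norm exceeds $B$ with probability at most $n(e/B)^B\le0.1$.

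Apply Lemma 8 with $\alpha=\frac12$ and $s=\pm t/(2B)$, and recall that $\|\Psi x\|\ge1/\kappa$. For a suitable $C'$,
$$\Pr\big[x,x'\text{ are good and }|\langle z,z'\rangle|>R_*\big]\le2N^{-20J},\qquad R_*=\frac{C'J\log n\log N}t.\tag{13}$$
The hypotheses give $1/n\le R_*\le\frac12$ and $J\tau^2/4\ge3R_*^2$.

*Step 2: The oracle.* Work in $L^2(\mathbb Q)$ for a single sample. Let $p(y\mid g)$ and $p(y)$ be the conditional and marginal densities of $y$, and set
$$D_z(w,y)=\Big(\frac{p(y\mid\langle w,z\rangle)}{p(y)}-1\Big)\,1\{|y|\le20\log n\}.$$
The true expectation of a query $\phi$ differs from $\mathbb E_{\mathbb Q}\phi+\langle D_z,\phi\rangle$ by at most $2\Pr[|y|>20\log n]\le\tau/2$. Since $p(y\mid g)\le n/\sqrt{2\pi}$, we have $\|D_z\|^2\le20n\log n$. By (12),
$$\langle D_z,D_{z'}\rangle\le2\langle z,z'\rangle^2\qquad\text{whenever }|\langle z,z'\rangle|\le\tfrac12.$$

The oracle stores a function $W$, initially zero. On receiving $\phi$, it repeats the following *correction* while $|\langle D_z-W,\phi\rangle|>\tau/2$: add $\pm\frac\tau2\phi$ to $W$, with the sign of this inner product. It then answers $\mathbb E_{\mathbb Q}\phi+\langle W,\phi\rangle$, which is within the tolerance. Each correction lowers $\|D_z-W\|^2$ by at least $\tau^2/4$. So the loop ends, and after $J$ corrections in total,
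$$2\langle D_z,W\rangle-\|W\|^2\ge J\tau^2/4\ge3R_*^2.\tag{14}$$

*Step 3: There are few corrections.* Record each correction by its query number and sign. Fix a record of length $J$. Let $\mathcal B$ be the set of good signals whose first $J$ corrections have this record, and suppose it has probability $\pi>0$. All these signals produce the same $W$ after $J$ corrections.

Let $\bar D$ be the average of $D_z$ over $\mathcal B$. Averaging (14) and using (13) gives
$$3R_*^2\le2\langle\bar D,W\rangle-\|W\|^2\le\|\bar D\|^2\le2R_*^2+\frac{40n\log n\cdot N^{-20J}}{\pi^2}.$$
Hence $\pi\le N^{-7J}$. There are at most $(2N)^J$ records, so the good signals that cause $J$ corrections have total probability at most $0.1$.

With fewer than $J$ corrections, the record determines the whole interaction. There are then at most $(2N+1)^J$ possible outputs. For each fixed unit vector $\hat x$, Hoeffding's inequality gives $\Pr[|\langle\hat x,x\rangle|\ge\frac12]\le2e^{-t/8}$. The first hypothesis gives $2(2N+1)^Je^{-t/8}\le0.1$. In total, the algorithm succeeds with probability at most $0.4$. □

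## Examples

We evaluate the bounds in three noiseless settings.

**Fewer measurements than rows.** Take $K=I_d$, so that $a=1$ for every signal. Theorem 1 gives exact recovery from $\max\{(1+\epsilon)d/2,\ Ct\log(en/t)\}$ measurements.

**A leaking subspace.** Let $\Psi_0$ be a restricted isometry with unit columns, $O(t\log(en/t))$ rows and $\delta_{2t}\le\frac12$. Fix $\beta\in(0,1)$ and let
$$\Psi=\big(\beta\Psi_0^T\Psi_0+(1-\beta)I\big)^{1/2}.$$
This is a restricted isometry of rank $n$, so two-stage methods need $n$ measurements. Let $K$ project onto the row space of $\Psi_0$. Then $a\ge\beta\|\Psi_0x_0\|^2\ge\beta/3$ for every sparse signal, and Theorem 1 needs only $O_\beta(t\log(en/t))$ measurements.

**Power-law spectra.** Let $d=n$ and $p_j\propto j^{-\alpha}$ with fixed $\frac12<\alpha<1$. Condition (1) is automatic, because the smallest singular value of $\Psi$ is bounded below. For $t\ge n^{1-\alpha}$, split the sum in (3) at $k=(tn^{\alpha-1})^{1/\alpha}$, where $p_k\asymp1/t$. This gives
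$$r(t)\asymp t^2/k=t\,(n/t)^{1/\alpha-1}.$$
As $\alpha$ varies, the measurement count passes through every power of $t$ between $t$ and $t^2$.

## Conclusions

The difficulty of compressive phase retrieval with nested sensing vectors is governed by the spectrum of the inner matrix. Our upper and lower bounds agree up to logarithms at $\min\{r(t),t^2\}$. For restricted isometries without dominant singular values and below the quadratic barrier, they agree to first order at half the effective rank.

The guarantees concern a fixed real signal and noise chosen independently of the sensing vectors. The exponent of the running time also grows as $\epsilon\to0$. Reaching $r/2$ in nearly linear time, and finding the threshold for recovering all sparse signals simultaneously, remain open.
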